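# A short proof that Newton's method can approach a minimizer without passing the KKT stopping test

Claude

*Autonomous unpublished manuscript*

**Abstract** Andreani, Martínez and Santos proved that, for the minimization of $x_1$ subject to $x_1^2+x_2^2=0$, there is an open set of initial points from which the Newton–Lagrange iterates converge to the solution while the smallest possible norm of the gradient of the Lagrangian tends to $(\sqrt5-1)/4$. We give a short proof of this theorem, with an explicit set of initial points. An invariant rectangle and one chain of inequalities replace the spectral analysis of a fixed point. We also show that, for each positive initial multiplier, the conclusion holds for almost every initial point with $x_1<0$.

**Keywords** Constrained optimization · Newton–Lagrange method · Approximate KKT conditions · Monotone difference equations

**Mathematics Subject Classification** 90C30 · 90C55 · 39A30

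## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ be smooth, and consider the problem

$$\text{Minimize}\quad f(x)\quad\text{subject to}\quad h(x)=0. \tag{1}$$

The Newton–Lagrange method is Newton's method applied to the Karush–Kuhn–Tucker (KKT) equations $\nabla f(x)+\nabla h(x)\lambda=0$, $h(x)=0$. It is usually stopped when both left-hand sides are small. This test makes sense even without constraint qualifications, because every local minimizer of (1) is the limit of points at which, with suitable multipliers, both left-hand sides tend to zero [1]. A given algorithm, however, need not visit such points.

Andreani, Martínez, Santos and Svaiter [3] showed that the test may fail with the multipliers that Newton's method computes. Andreani, Martínez and Santos [2, Theorem 1] then showed that it may fail with every choice of multipliers. Their proof, the only one we know, reduces the iteration to a planar map by two changes of variables and exhibits a fixed point with irrational coordinates. It then computes the Jacobian at that point and its complex eigenvalues, and invokes a local attraction theorem. The admissible initial points depend on an unspecified $\epsilon>0$.

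In Sect. 2 we prove the same theorem using only monotonicity. In suitable variables, the iteration maps a rectangle into itself, and the upper and lower limits of an orbit satisfy four inequalities that close into a cycle. This gives convergence and the value of the limit at once. The example and the idea of removing the scale of the iterates come from [2]. Comparing upper and lower bounds in an invariant box is a standard technique for rational difference equations; see Kulenović and Ladas [4] and Kulenović and Merino [5]. Our contribution is the choice of variables that makes the technique work here, together with the chain (12). No result from these references is used in the proofs.

In Sect. 3, which is not needed for the main theorem, we treat all initial points with $x_1^0<0$ and $\lambda^0>0$, as well as the inequality-constrained version of the example.

## 2 The example

Throughout, $\|\cdot\|$ is the Euclidean norm and $g=(1,0)^T$. The problem studied in [2] is

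$$\text{Minimize}\quad x_1\quad\text{subject to}\quad x_1^2+x_2^2=0, \tag{2}$$

whose solution is the origin. Newton's equations for the system $g+2\lambda x=0$, $\|x\|^2=0$ are

$$2\lambda^k(x^{k+1}-x^k)+2\lambda^{k+1}x^k=-g,\qquad 2(x^k)^T(x^{k+1}-x^k)=-\|x^k\|^2. \tag{3}$$

Put $d_k=\lambda^k\|x^k\|^2$. The determinant of this linear system is $-8d_k$. When $d_k\neq0$, substitution shows that its solution is

$$x^{k+1}=\frac12\left(x^k+\frac{x_2^k}{d_k}\begin{bmatrix}-x_2^k\\ x_1^k\end{bmatrix}\right),\qquad \lambda^{k+1}=\frac{\lambda^k}{2}\left(1-\frac{x_1^k}{d_k}\right). \tag{4}$$

We take as new variables the two quotients that appear in (4), with their signs adjusted:

$$p_k=-\frac{x_1^k}{d_k},\qquad q_k=\frac{|x_2^k|}{d_k}. \tag{5}$$

The smallest KKT residual at $x^k$ is the distance from $g$ to the line spanned by $x^k$, namely

$$\underline r^k=\min_{\lambda\in\mathbb R}\|g+2\lambda x^k\|=\frac{|x_2^k|}{\|x^k\|}=\frac{q_k}{\sqrt{p_k^2+q_k^2}}. \tag{6}$$

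**Lemma 1** *If $\lambda^0>0$ and $x_1^0<0$, then, for all $k$, the iteration (4) is well defined, $\lambda^k>0$, and $x_1^k<0$. Moreover, $p_{k+1}=F(p_k,q_k)$ and $q_{k+1}=G(p_k,q_k)$, where*

$$F(p,q)=\frac{4(p+q^2)}{(1+p)(1+q^2)},\qquad G(p,q)=\frac{4|p-1|\,q}{(1+p)(1+q^2)}. \tag{7}$$

*Proof* Assume that $\lambda^k>0$ and $x_1^k<0$, so that $d_k>0$ and $p_k>0$. The two summands of $x^{k+1}$ in (4) are orthogonal. Hence (4) gives

$$\begin{aligned}
-x_1^{k+1}&=\tfrac12 d_k(p_k+q_k^2), &\qquad |x_2^{k+1}|&=\tfrac12 d_k|p_k-1|\,q_k,\\
\lambda^{k+1}&=\tfrac12(1+p_k)\lambda^k, & \|x^{k+1}\|^2&=\tfrac14(1+q_k^2)\|x^k\|^2.
\end{aligned} \tag{8}$$

Thus the signs are preserved and $d_{k+1}=\frac18d_k(1+p_k)(1+q_k^2)$. Dividing the first row of (8) by $d_{k+1}$ yields (7). □

**Lemma 2** *If $(p_0,q_0)\in[2,3]\times(0,1]$, then the sequence generated by (7) stays in this set, $\lim p_k=\sqrt5$, and $\lim q_k^2=5-2\sqrt5$.*

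*Proof* On $[2,3]\times[0,1]$, the function $F$ is nondecreasing in $p$, because $q^2\le1$, and nonincreasing in $q$, because $p\ge1$. The function $G=4\cdot\frac{p-1}{p+1}\cdot\frac{q}{1+q^2}$ is nondecreasing in both variables. Let $\sigma=\min\{q_0,1/2\}$. On the rectangle $[2,3]\times[\sigma,1]$ we then have

$$2=F(2,1)\le F\le F(3,0)=3,\qquad \sigma\le\frac{4\sigma}{3(1+\sigma^2)}=G(2,\sigma)\le G\le G(3,1)=1, \tag{9}$$

so the sequence never leaves this rectangle.

Let $a\le A$ be the lower and upper limits of $\{p_k\}$, and let $b\le B$ be those of $\{q_k\}$. Note that $b\ge\sigma>0$. Taking upper and lower limits in the recurrence, and using continuity and monotonicity, we get

$$A\le F(A,b),\qquad b\ge G(a,b),\qquad B\le G(A,B),\qquad a\ge F(a,B). \tag{10}$$

With $\mu(p)=(p+1)/(p-1)$ and $\nu(q)=4/(1+q^2)$, formulas (7) read

$$F(p,q)=p+\frac{\mu(p)+\nu(q)-(p+3)}{\mu(p)},\qquad G(p,q)=\frac{\nu(q)}{\mu(p)}\,q. \tag{11}$$

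Therefore the four inequalities (10) are, in the same order, the four links of the chain

$$A+3\;\le\;\mu(A)+\nu(b)\;\le\;\mu(A)+\mu(a)\;\le\;\nu(B)+\mu(a)\;\le\;a+3. \tag{12}$$

Since $a\le A$, every link is an equality. Hence $a=A$ and $\nu(b)=\mu(a)=\nu(B)$, so both sequences converge. Finally, $a+3=2\mu(a)$ means that $a^2=5$, and $\nu(b)=\mu(\sqrt5)=(3+\sqrt5)/2$ means that $b^2=5-2\sqrt5$. □

We can now prove Theorem 1 of [2], with explicit bounds.

**Theorem 1** *Given $\lambda^0>0$, let*

$$\ell_1=\frac1{3\lambda^0},\qquad u_1=\frac3{8\lambda^0},\qquad u_2=\frac1{9\lambda^0},$$

*and take any $\ell_2\in(0,u_2)$. If $\ell_1<-x_1^0<u_1$ and $\ell_2<|x_2^0|<u_2$, then the iteration (4) is well defined, $x_1^k<0$ and $\lambda^k>0$ for all $k$, and*

$$\lim x^k=(0,0)^T,\qquad \lim\underline r^k=\frac{\sqrt5-1}{4}>0. \tag{13}$$

*Proof* Lemma 1 shows that the iteration is well defined and gives the signs. Put $X=-\lambda^0x_1^0\in(1/3,3/8)$ and $Y=\lambda^0|x_2^0|\in(0,1/9)$. Then $1/9<X^2+Y^2<1/6$, so

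$$2<p_0=\frac{X}{X^2+Y^2}<\frac1X<3,\qquad 0<q_0=\frac{Y}{X^2+Y^2}<1,$$

and Lemma 2 applies. Since $q_k\le1$, (8) gives $\|x^{k+1}\|^2\le\|x^k\|^2/2$, whence $\lim x^k=(0,0)^T$. By (6),

$$\lim\,(\underline r^k)^2=\frac{5-2\sqrt5}{10-2\sqrt5}=\frac{3-\sqrt5}{8}=\left(\frac{\sqrt5-1}{4}\right)^2. \qquad\square$$

*Remark 1* The proof gives (13) whenever $\lambda^0>0$ and $(p_0,q_0)\in[2,3]\times(0,1]$. The limit found in Lemma 2 is interior to this set and corresponds to the fixed point of [2]. Hence the small rectangles that [2] places around that point are covered as well.

*Remark 2* The auxiliary limits of [2] also follow. By (8), $\lambda^{k+1}/\lambda^k$ tends to the golden ratio $(1+\sqrt5)/2$, so $\lambda^k\to\infty$. By (5), $\lambda^k(-x_1^k,|x_2^k|)=(p_k,q_k)/(p_k^2+q_k^2)$, so $2\lambda^kx_1^k\to-(\sqrt5+1)/4$ and $(2\lambda^kx_2^k)^2\to(5-\sqrt5)/40$.

## 3 Other initial points and an inequality constraint

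If some iterate lies on the axis $x_2=0$, so do all later ones, and $\underline r^k=0$ from then on. When $\lambda^0>0$ and $x_1^0<0$, this is the only way in which (13) can fail.

**Theorem 2** *Let $\lambda^0>0$ and $x_1^0<0$. If $x_2^k\ne0$ for all $k$, then (13) holds. For each fixed $\lambda^0>0$, this is the case for Lebesgue-almost every $x^0$ with $x_1^0<0$.*

*Proof* We have $p_k>0$ and $q_k>0$ for all $k$. By Remark 1, it suffices to find an index at which $2\le p_k\le3$ and $q_k\le1$. With $t_k=(p_k-1)/(p_k+1)\in(-1,1)$, the recurrence becomes

$$p_{k+1}=2+2t_k\,\frac{1-q_k^2}{1+q_k^2},\qquad q_{k+1}=2|t_k|\,\frac{2q_k}{1+q_k^2}, \tag{14}$$

where both fractions have modulus at most $1$. If $p_k\in[1/3,3]$, then $|t_k|\le1/2$, so $p_{k+1}\in[1,3]$ and $q_{k+1}\le1$. Then $0\le t_{k+1}\le1/2$, so $p_{k+2}\in[2,3]$ and $q_{k+2}\le1$, as required.

Suppose instead that no $p_k$ belongs to $[1/3,3]$. By (14), $p_k<4$ for $k\ge1$. If $p_k<1/3$, then $p_{k+1}\ge2+2t_k=4p_k/(1+p_k)>3p_k$. Hence $3<p_j<4$ for some $j\ge1$.

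Whenever $3<p_k<4$, we have $1/2<t_k<3/5$, so $p_{k+1}>4/5$ and therefore $3<p_{k+1}<4$. By (14), this forces $(1-q_k^2)/(1+q_k^2)>1/2$, that is, $q_k^2<1/3$, and then $q_{k+1}>\frac32q_k$. The last two inequalities cannot both hold for all $k\ge j$. This proves the first claim.

By (8), some $x_2^k$ vanishes only if $x_2^0=0$ or $p_k=1$ for some $k$. For fixed $\lambda^0$, each $p_k$ is a rational function of $x^0$. It is not identically $1$, since $p_k\ge2$ for the initial points of Theorem 1. The exceptional points thus lie in countably many zero sets of nonzero polynomials, and so form a null set. □

As observed in [2], the example carries over to the problem

$$\text{Minimize}\quad x_1\quad\text{subject to}\quad x_1^2+x_2^2\le0. \tag{15}$$

Here the subproblem of the local sequential quadratic programming (SQP) method [6] is

$$\text{Minimize}\quad \lambda^k\|x-x^k\|^2+g^T(x-x^k)\quad\text{subject to}\quad 2(x^k)^T(x-x^k)+\|x^k\|^2\le0.$$

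If $\lambda^k>0$ and $x_1^k<0$, its objective is strictly convex and the gradient of its constraint is nonzero, so it has exactly one KKT pair. By (3) and the inequality $\lambda^{k+1}>0$, that pair is the one given by (4). Consequently, Theorems 1 and 2 also hold for local SQP applied to (15).

## 4 Conclusions

The failure of the KKT stopping test discovered in [2] follows from the four corner values in (9) and the chain (12). The limit need not be known in advance, and no linearization is required. The argument also shows that the failure is typical for problems (2) and (15): given a positive initial multiplier, it occurs from almost every initial point with $x_1<0$.

We have not considered initial data with $x_1^0\ge0$ or $\lambda^0<0$. Nor have we treated the constraint $-x_1^3+x_2^2\le0$, for which [2] reports numerical evidence of a similar failure. It would be interesting to know whether an invariant rectangle explains that case too.
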